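# Sparse Recovery from Mixed Linear and Magnitude-Only Measurements Below the Generic Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact recovery of every $k$-sparse $\mathbf x\in\mathbb C^n$ from $m_1$ linear measurements $\mathbf{Bx}$ and $m_2$ magnitude-only measurements $|\mathbf{Cx}|$, for $k\le m_1\le 2k-2$ and $n>m_1$. Akçakaya and Tarokh showed that generic matrices succeed when $2m_1+m_2\ge 4k-1$. We prove that this bound is sharp for generic matrices and that designed matrices beat it. Explicit real matrices succeed with $2m_1+m_2=4k-2$ for every $n$. A second design, available for every $\mathbf B$ in general position, saves a number of measurements proportional to $k$ in part of the range $n<2m_1$. It attains the minimum possible total, $m_1+m_2=2k$, when $(2k-m_1-1)(n-m_1)\le m_1$. We also show that no design tolerating small perturbations of $\mathbf B$ attains $2k$ outside this range. The results concern noiseless uniqueness.

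**Index Terms:** compressed sensing; sparse phase retrieval; mixed measurements; measurement design

## I. Introduction

Consider a signal $\mathbf x\in\mathbb C^n$ that is $k$-sparse, meaning that its number of non-zero entries satisfies $\|\mathbf x\|_0\le k$.

In compressed sensing one observes $\mathbf{Ax}$ for a known matrix $\mathbf A$. For $n\ge 2k$, determining every such signal takes exactly $2k$ measurements, and Vandermonde matrices attain this number [2], [3].

In phase retrieval one observes only the entrywise magnitudes $|\mathbf{Ax}|$. Without sparsity, $4n-4$ generic measurements determine $\mathbf x$ up to a global phase [4], [5]. Special matrices can do better: eleven measurements suffice in $\mathbb C^4$ [6], and this is the minimum [7]. In contrast, $4n-5$ Gaussian measurements fail with probability tending to one [8]. Design also helps for magnitudes of affine measurements, where the minimum is $3n$ [9]. For $k$-sparse signals, $4k-2$ generic phaseless measurements suffice [10], [11].

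Some systems supply both kinds of data:

$$\mathbf r=\mathbf{Bx},\qquad \mathbf y=|\mathbf{Cx}|,\tag{1}$$

with $\mathbf B\in\mathbb C^{m_1\times n}$ and $\mathbf C\in\mathbb C^{m_2\times n}$. Akçakaya and Tarokh [1] studied this model, motivated by MRI scans in which motion corrupts the phases of some samples. Their main theorem states that generic matrices recover every $k$-sparse signal if

$$\max(2m_1,1)+m_2\ge 4k-1.\tag{2}$$

Thus each missing linear measurement is replaced by about two phaseless ones. To our knowledge, (2) is the best published bound for this model when $m_1\ge k$.

In this note, we give two constructions that go below (2), together with converse results. The first construction saves one measurement in every dimension. The second applies when more than half of the $n$ possible linear measurements are taken, and it can bring the exchange rate down to one for one. Section II states the results, and Section III contains the proofs.

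## II. Main Results

We call $(\mathbf B,\mathbf C)$ *$k$-injective* if distinct $k$-sparse vectors in $\mathbb C^n$ always give distinct data (1). In that case, minimizing $\|\mathbf x\|_0$ subject to (1) recovers every $k$-sparse signal exactly.

This requires $m_1\ge k$. Otherwise $\ker\mathbf B$ contains a $k$-sparse $\mathbf x\ne\mathbf 0$, and $\mathbf x$ and $-\mathbf x$ give the same data. (For $1\le m_1<k$, the theorem of [1] must therefore be read up to a global phase on $\ker\mathbf B$. We do not treat that range.) For $m_1=2k-1$, (2) already gives a total of $2k$ measurements. **Throughout, we assume**

$$k\le m_1\le 2k-2,\qquad n>m_1,\qquad s:=2k-m_1.$$

Hence $2\le s\le k$, and (2) reads $m_2\ge 2s-1$.

**Theorem 1.** *Let $a_1,\dots,a_n$ be integers with $a_1\ge 8k$ and $a_{i+1}\ge a_i^{4k}$. Let $m_2=2s-2$, so that $2m_1+m_2=4k-2$, and set*

$$B_{ji}=a_i^{\,j-1}\quad(1\le j\le m_1),\qquad C_{ji}=\frac1{a_i+j}\quad(1\le j\le m_2).$$

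*Then $(\mathbf B,\mathbf C)$ is $k$-injective.*

We say that $\mathbf B$ has *full spark* if every $m_1$ of its columns are linearly independent. Almost every $\mathbf B$ has this property.

**Theorem 2.** *Let $\mathbf B$ have full spark, and let $g=\lfloor m_1/(s-1)\rfloor$. There is a real matrix $\mathbf C$, with one non-zero entry per column and*

$$m_2=s-1+\left\lceil\frac{n-m_1}{g}\right\rceil\tag{3}$$

*rows, such that $(\mathbf B',\mathbf C)$ is $k$-injective for all $\mathbf B'$ in a neighborhood of $\mathbf B$.*

The count (3) improves on (2) exactly when $n-m_1\le(s-1)g$, which forces $n\le 2m_1$. The saving can be linear in $k$. For example, if $6$ divides $k$, $n=2k$ and $m_1=3k/2$, then $2k/3-1$ phaseless measurements suffice, whereas (2) asks for $k-1$.

Our converse results are as follows. "Almost every" refers to Lebesgue measure.

**Theorem 3.**

1. *If $m_2<s$, then no pair $(\mathbf B,\mathbf C)$ is $k$-injective.*
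2. *If $m_2\le 2s-2$, then almost every pair $(\mathbf B,\mathbf C)$ fails to be $k$-injective.*
3. *If $m_2<(2s-1)\,n/(n+m_1)$, then for every fixed $\mathbf C$ and almost every $\mathbf B$, the pair $(\mathbf B,\mathbf C)$ fails to be $k$-injective.*

Part 2 shows that (2) is the exact generic threshold in our range, so the structure in Theorems 1 and 2 is necessary. Table I compares the counts.

**Table I.** Number of phaseless measurements for $k=100$.

| $n$ | $m_1$ | Generic [1] | Theorems 1, 2 | Lower bound $s$ |
|---|---|---|---|---|
| any | 100 | 199 | 198 | 100 |
| any | 198 | 3 | 2 | 2 |
| 300 | 182 | 35 | 29 | 18 |
| 200 | 150 | 99 | 66 | 50 |
| 200 | 186 | 27 | 14 | 14 |

Let $M$ be the least $m_2$ for which a $k$-injective pair exists. Let $M^\circ$ be the least $m_2$ for which a single $\mathbf C$ works with a set of matrices $\mathbf B$ of positive measure. Any design that tolerates all small perturbations of $\mathbf B$ has at least $M^\circ$ phaseless measurements.

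**Corollary 4.** *We have $M=s$ if $s=2$ or $(s-1)n\le s\,m_1$. Furthermore, $M^\circ=s$ if and only if $(s-1)n\le s\,m_1$, and $M^\circ=2s-1$ if $n>(2s-2)m_1$. In all cases,*

$$\frac s2\Big(1-\frac{m_1}n\Big)-1\;\le\;M^\circ-s\;\le\;3s\Big(1-\frac{m_1}n\Big).\tag{4}$$

*Proof.* We first recall the dimension count behind [1], [11], which gives $M^\circ\le 2s-1$. Up to a common complex factor, the pairs of $k$-sparse vectors with $\mathbf{xx}^*\ne\mathbf{zz}^*$ form a semialgebraic set of real dimension at most $4k-2$. Equality of their data imposes real codimension two on each row of $\mathbf B$, and at least one on each row of $\mathbf C$. So if $2m_1+m_2\ge4k-1$, almost every $(\mathbf B,\mathbf C)$ separates all these pairs. If instead $\mathbf{xx}^*=\mathbf{zz}^*$ and $\mathbf x\neq\mathbf z$, then $\mathbf x-\mathbf z$ is $k$-sparse, and any full spark $\mathbf B$ separates them. Fubini's theorem now supplies $\mathbf C$.

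The condition $(s-1)n\le s\,m_1$ is equivalent to $n-m_1\le g$, and also to $s\ge(2s-1)n/(n+m_1)$. The exact values and the lower bound in (4) therefore follow from Theorems 1–3. For the upper bound, $g\ge m_1/(2s)$ gives

$$M^\circ-s\le s\min\{1,\;2(n-m_1)/m_1\}\le 3s(1-m_1/n).\qquad∎$$

For $n>(2s-2)m_1$, we thus have $M<M^\circ$: the generic bound can be beaten, but only by tuning $\mathbf B$ to $\mathbf C$. We do not determine $M$ in general. The entries of our matrices span a very wide range, and we claim neither noise stability nor an efficient decoder.

## III. Proofs of the Main Results

### A. Notation

Let $[n]=\{1,\dots,n\}$, let $\mathbb T$ be the unit circle, and let $\odot$ denote the entrywise product. We write $\mathbf C_{\mathcal L}^{(\mathcal S)}$ for the submatrix with columns in $\mathcal L$ and rows in $\mathcal S$, omitting either index when there is no restriction. The space of vectors supported in $\mathcal L$ is $\mathbb C^{\mathcal L}$.

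In Sections III-B and III-C, we suppose that distinct $k$-sparse vectors $\mathbf x,\mathbf z$ give the same data, and derive a contradiction. Let $\mathbf v=\mathbf x-\mathbf z$. Let $\mathcal U$ and $\mathcal L$ be the union and the intersection of the two supports, and put $l=|\mathcal L|$ and $d=|\mathcal U|-m_1$. In both sections $\mathbf B$ has full spark, and $\mathbf{Bv}=\mathbf 0$. Since also $|\mathcal U|+l\le 2k$,

$$d\ge1,\qquad d+l\le s.\tag{5}$$

### B. Proof of Theorem 1

We encode sparse vectors as rational functions, as in Prony's method, and treat squared magnitudes as values of a real polynomial, as in [12]. Define

$$A(t)=\prod_{i\in\mathcal U}(t-a_i),\qquad P(t)=A(t)\sum_{i\in\mathcal U}\frac{x_i}{t-a_i},\qquad Q(t)=A(t)\sum_{i\in\mathcal U}\frac{z_i}{t-a_i}.$$

The polynomials $P,Q$ have degree less than $|\mathcal U|$, and $p=P-Q$ is non-zero. At infinity,

$$\frac{p(t)}{A(t)}=\sum_{j\ge0}t^{-j-1}\sum_i v_ia_i^j.$$

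The first $m_1$ coefficients vanish because $\mathbf{Bv}=\mathbf 0$. Hence $\deg p\le d-1$.

For real $t$, the function

$$N(t)=|P(t)|^2-|Q(t)|^2=\operatorname{Re}\big[\overline{p(t)}\,(P(t)+Q(t))\big]$$

is a real polynomial of degree at most $|\mathcal U|+d-2$. Since $P(-j)=-A(-j)(\mathbf{Cx})_j$, and likewise for $Q$, it vanishes at $-1,\dots,-(2s-2)$. So $N=\Pi h$, where $\Pi(t)=\prod_{j=1}^{2s-2}(t+j)$ and $h$ is a real polynomial.

Let $\mathcal K=\{a_i:i\in\mathcal U\setminus\mathcal L\}$ and $\kappa=|\mathcal K|\le 2k$. From (5) and $m_1\ge s$,

$$\deg h\le\kappa+l+d-2s\le\kappa-s,\qquad \kappa=m_1+d-l\ge 2d.\tag{6}$$

At a node $b=a_i\in\mathcal K$, exactly one of $P(b),Q(b)$ is zero. Therefore

$$h(b)=\pm|p(b)|^2/\Pi(b),\tag{7}$$

with the plus sign exactly when $x_i\ne0$.

Call the $d$ smallest nodes of $\mathcal K$ *low* and the others *high*. Let $\mathcal H$ be the set of high nodes, $\alpha$ the largest low node, and $\beta$ the smallest high node. Since $\alpha\ge8k\ge16$, we have $16k^3<\alpha^3$ and $2\alpha\le\alpha^{5/4}$. Hence

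$$\beta\ge\alpha^{4k}>16k^3(2\alpha)^{2s-1}.\tag{8}$$

As $\deg p<d$, the polynomial $p$ cannot vanish at every low node. Rescale $\mathbf x$ and $\mathbf z$ so that the maximum of $|p|$ over the low nodes is $1$, attained at $b_*$. Exchanging $\mathbf x$ and $\mathbf z$ if necessary, we obtain

$$h(b_*)\ge\eta:=(2\alpha)^{-(2s-2)}.\tag{9}$$

Distinct nodes differ by at least $1$. Lagrange interpolation at the low nodes, followed by (7), gives

$$|p(b)|\le k\,b^{d-1},\qquad |h(b)|\le k^2b^{2d-2s}\qquad(b\in\mathcal H).\tag{10}$$

For a set $\mathcal W$ of nodes and $b\in\mathcal W$, let $\lambda_{\mathcal W,b}(t)=\prod_{c\in\mathcal W\setminus\{b\}}(t-c)/(b-c)$. We will use the estimate

$$|\lambda_{\mathcal W,b}(t)|\le 2\prod_{c\in\mathcal W,\;c<b}\frac cb\le2\qquad(-2k\le t\le\min\mathcal W).\tag{11}$$

Indeed, $|t-c|\le c(1+2k/c)$, and consecutive nodes have ratio at least $16$. So $\prod_c(1+2k/c)\le e^{4/15}$ and

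$$\prod_{c\ne b}\frac{\max(b,c)}{|b-c|}\le\prod_{r\ge1}(1-16^{-r})^{-2}\le(15/14)^2.$$

The product of these two constants is less than $2$.

We now distinguish two cases.

**1) $d\le s-1$.** By (6), $\deg h<|\mathcal H|$, so $h(b_*)=\sum_{b\in\mathcal H}h(b)\lambda_{\mathcal H,b}(b_*)$. Then (9)–(11) give $\eta\le4k^3\beta^{-2}$, contradicting (8).

**2) $d=s$.** Now $l=0$ and $\deg h\le|\mathcal H|$. Interpolating on $\mathcal H\cup\{b_*\}$ gives, at every low node $c$,

$$h(c)=h(b_*)\prod_{b\in\mathcal H}\frac{b-c}{b-b_*}+\sum_{b\in\mathcal H}h(b)\,\frac{c-b_*}{b-b_*}\,\lambda_{\mathcal H,b}(c).$$

The product is at least $(1-\alpha/\beta)^{2k}\ge1/2$. By (8), (10) and (11), the sum has modulus at most $8k^3\alpha/\beta<\eta/4$. Thus $h(c)>0$. By (7), every low node belongs to the support of $\mathbf x$, so $\mathbf z$ is supported on high nodes.

Consequently $Q(b)=-p(b)$ at no more than $k$ high nodes, and $Q$ vanishes on the rest of $\mathcal K$. Also $\deg Q<\kappa$. Each high node $b$ exceeds all $s$ low nodes, so (11) gives $|\lambda_{\mathcal K,b}(-j)|\le2(\alpha/b)^s$ for $1\le j\le s$. Interpolating $Q$ on $\mathcal K$ and using (10), we get

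$$|Q(-j)|\le 2k^2\alpha^s/\beta\qquad(1\le j\le s).$$

Since $s\le 2s-2$, we have $|P(-j)|=|Q(-j)|$ at these points. Hence $|p(-j)|\le4k^2\alpha^s/\beta$. Interpolating $p$ at $-1,\dots,-s$ now yields

$$1=|p(b_*)|\le s\,(2\alpha)^{s-1}\cdot4k^2\alpha^s/\beta<1,$$

where the last step uses (8). This contradiction proves the theorem. ∎

### C. Proof of Theorem 2

Divide the first $m_1$ indices into $s-1$ blocks, each of size at least $g$. Divide the remaining indices into $\lceil(n-m_1)/g\rceil$ blocks, each of size at most $g$. This gives blocks $\mathcal G_1,\dots,\mathcal G_{m_2}$, any $s-1$ of which contain at most $m_1$ indices in total.

Let $\mathbf b_i$ be the $i$th column of $\mathbf B$, and set

$$\gamma(\mathbf B)=1+\max_{|\mathcal W|=m_1,\;i\in[n]}\|\mathbf B_{\mathcal W}^{-1}\mathbf b_i\|_1.$$

Choose $\omega>\gamma(\mathbf B)$. Define $C_{ji}=\omega^{-i}$ for $i\in\mathcal G_j$, and $C_{ji}=0$ otherwise. Full spark and the inequality $\omega>\gamma(\mathbf B)$ persist under small perturbations, so it suffices to treat $\mathbf B$ itself.

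Since $|\mathcal U|>m_1$, the set $\mathcal U$ meets at least $s$ blocks. At most $l$ blocks meet $\mathcal L$. By (5), we can select $d$ blocks that meet $\mathcal U$ and miss $\mathcal L$.

On a selected block $\mathcal G_j$, the supports of $\mathbf x$ and $\mathbf z$ are disjoint. Let $i_j$ be the least index in $\mathcal G_j\cap\mathcal U$. The equality $|(\mathbf{Cx})_j|=|(\mathbf{Cz})_j|$ and the triangle inequality give

$$|v_{i_j}|\le\omega^{-1}\sum_{i\in\mathcal G_j}|v_i|.$$

Let $\mathcal S$ consist of these $d$ least indices. Summing over the selected blocks gives $\|\mathbf v_{\mathcal S}\|_1\le\|\mathbf v\|_1/\omega$.

The set $\mathcal W=\mathcal U\setminus\mathcal S$ has $m_1$ elements, so $\mathbf{Bv}=\mathbf 0$ implies $\mathbf v_{\mathcal W}=-\sum_{i\in\mathcal S}v_i\mathbf B_{\mathcal W}^{-1}\mathbf b_i$. Therefore

$$\|\mathbf v\|_1\le\gamma(\mathbf B)\|\mathbf v_{\mathcal S}\|_1\le\frac{\gamma(\mathbf B)}{\omega}\|\mathbf v\|_1,$$

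which is impossible for $\mathbf v\ne\mathbf 0$. ∎

### D. Proof of Theorem 3

For $\boldsymbol\phi\in\mathbb C^{m_2}$, define the real-linear map

$$T_{\boldsymbol\phi}(\mathbf w)=\operatorname{Re}\big(\overline{\boldsymbol\phi}\odot\mathbf{Cw}\big).$$

All three parts rest on the next lemma. It adapts the sum-and-difference argument used in [9], [11].

**Lemma 5.** *Let $\mathcal L\subset\mathcal U\subset[n]$, with $|\mathcal L|\le s-1$ and $|\mathcal U|=m_1+1$. Suppose that a non-zero $\mathbf v\in\mathbb C^{\mathcal U}\cap\ker\mathbf B$ satisfies*

$$T_{\mathbf{Cv}}(\mathbb C^{\mathcal L})=T_{\mathbf{Cv}}(\mathbb C^{\mathcal U}).\tag{12}$$

*Then $(\mathbf B,\mathbf C)$ is not $k$-injective.*

*Proof.* Enlarge $\mathcal L$ within $\mathcal U$ to size $s-1$. Split $\mathcal U\setminus\mathcal L$ into two sets of size $k-s+1$. Let $\mathbf u\in\mathbb C^{\mathcal U}$ equal $\mathbf v$ on the first set and $-\mathbf v$ on the second. By (12), its entries on $\mathcal L$ can be chosen so that $T_{\mathbf{Cv}}(\mathbf u)=\mathbf 0$.

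The vectors $\mathbf x=(\mathbf u+\mathbf v)/2$ and $\mathbf z=(\mathbf u-\mathbf v)/2$ are distinct and $k$-sparse. They satisfy $\mathbf{Bx}=\mathbf{Bz}$ and $|\mathbf{Cx}|^2-|\mathbf{Cz}|^2=T_{\mathbf{Cv}}(\mathbf u)=\mathbf 0$. ∎

**1) Arbitrary matrices.** Take any $\mathcal U$ of size $m_1+1$ and any non-zero $\mathbf v\in\mathbb C^{\mathcal U}\cap\ker\mathbf B$. If $m_2\le s-1$, then at most $s-1$ columns of $\mathbf C_{\mathcal U}$ span its column space. Their index set satisfies (12). This proves part 1, and we may assume $m_2\ge1$ from now on.

**2) Generic matrices.** Let $\mathcal U=[m_1+1]$ and $\mathcal L=[s-1]$. Let $\mathbf v\in\mathbb C^{\mathcal U}$ be the kernel vector formed by the signed maximal minors of $\mathbf B_{\mathcal U}$. The real matrix of $T_{\mathbf{Cv}}$ on $\mathbb C^{\mathcal L}$ has size $m_2\times(2s-2)$. Its entries are polynomials in the real and imaginary parts of $\mathbf B$ and $\mathbf C$.

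This matrix has rank $m_2$ for the following choice: $\mathbf B_{\mathcal U}=[\mathbf I,\mathbf 0]$, column $m_1+1$ of $\mathbf C$ is all ones, and $\mathbf C_{\mathcal L}$ consists of the first $m_2$ rows of $[\mathbf I,\mathrm i\mathbf I]^T$. Hence it has rank $m_2$ for almost every pair. For each such pair, $\mathbf v\ne\mathbf 0$ and (12) holds.

**3) Fixed $\mathbf C$ and generic $\mathbf B$.** Write $m=m_2$. The hypothesis is equivalent to

$$(2s-1-m)\,n>m\,m_1.\tag{13}$$

We first obtain the analogue of (12) for generic phases $\boldsymbol\phi\in\mathbb T^m$, and then specialize to $\mathbf{Cv}$. Related matroid descriptions of this Jacobian appear in work on amoebas of linear spaces [13], [14].

*Step 1: a rank formula.* The real rank of $T_{\boldsymbol\phi}$ on $\mathbb C^{\mathcal L}$ equals the complex rank of $[\mathbf C_{\mathcal L},\operatorname{diag}(\boldsymbol\phi)^2\overline{\mathbf C}_{\mathcal L}]$. Expand a minor of this matrix along the columns taken from the second block. Distinct terms carry distinct monomials in $\boldsymbol\phi$. So, for almost every $\boldsymbol\phi$, the rank is the largest size of a union of two linearly independent sets of rows of $\mathbf C_{\mathcal L}$. By the matroid union theorem [15, Sec. 11.3], this size is

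$$\rho(\mathcal L)=\min_{\mathcal S\subset[m]}\Big(m-|\mathcal S|+2\operatorname{rank}\mathbf C^{(\mathcal S)}_{\mathcal L}\Big).\tag{14}$$

Let $\Phi\subset\mathbb T^m$ be the set of full measure on which the rank equals $\rho(\mathcal L)$ for every $\mathcal L$. Define

$$\operatorname{cl}(\mathcal L)=\{i:\rho(\mathcal L\cup\{i\})=\rho(\mathcal L)\}.$$

For $\boldsymbol\phi\in\Phi$, this is the set of $i$ with $T_{\boldsymbol\phi}(\mathbb C^{\{i\}})\subset T_{\boldsymbol\phi}(\mathbb C^{\mathcal L})$. In particular, $\operatorname{cl}$ is monotone.

*Step 2: some $\mathcal L$ has $|\mathcal L|\le s-1$ and $|\operatorname{cl}(\mathcal L)|>m_1$.* Choose an inclusion-maximal $\mathcal L_0$ with $\rho(\mathcal L_0)=2|\mathcal L_0|$, and put $\nu=|\mathcal L_0|$. Adding at most $m-2\nu$ indices makes the closure equal to $[n]$. This settles the case $m-\nu\le s-1$. Otherwise,

$$\tau:=s-1-\nu\ge 2s-1-m>0.$$

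The function

$$f(\mathcal S)=m-|\mathcal S|+2\operatorname{rank}\mathbf C^{(\mathcal S)}_{\mathcal L_0}-2\nu$$

is integer-valued and submodular, with minimum $0$. Let $\mathcal S_0$ be an inclusion-minimal set with $f(\mathcal S_0)=0$.

Fix $i\notin\operatorname{cl}(\mathcal L_0)$. Maximality gives $\rho(\mathcal L_0\cup\{i\})=2\nu+1$. Adding a column changes each expression in (14) by $0$ or $2$. So a minimizer $\mathcal S$ for $\mathcal L_0\cup\{i\}$ has $f(\mathcal S)=1$, and on the rows $\mathcal S$, column $i$ lies in the span of the columns in $\mathcal L_0$.

The span property also holds on $\mathcal S_i=\mathcal S\cap\mathcal S_0$, and submodularity gives $f(\mathcal S_i)\le1$. Moreover $\mathcal S_i\ne\mathcal S_0$, since otherwise (14) would put $i$ in $\operatorname{cl}(\mathcal L_0)$. Label $i$ by a row in $\mathcal S_0\setminus\mathcal S_i$.

Suppose $i$ and $i'$ have the same label. Then $\mathcal S_i\cup\mathcal S_{i'}$ is a proper subset of $\mathcal S_0$, so $f(\mathcal S_i\cup\mathcal S_{i'})\ge1$. Submodularity gives $f(\mathcal S_i\cap\mathcal S_{i'})\le1$. Using this intersection in (14), we get $\rho(\mathcal L_0\cup\{i,i'\})\le2\nu+1$. Thus $i'\in\operatorname{cl}(\mathcal L_0\cup\{i\})$.

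The labels divide $[n]\setminus\operatorname{cl}(\mathcal L_0)$ into at most $m$ classes. Form $\mathcal L$ by adding to $\mathcal L_0$ one index from each of the $\tau$ largest classes, or from every class if there are fewer. Then $|\mathcal L|\le s-1$, and by (13),

$$|\operatorname{cl}(\mathcal L)|\ge n\min\{1,\tau/m\}>m_1.$$

*Step 3: specialization.* Choose $\mathcal L\subset\mathcal U\subset\operatorname{cl}(\mathcal L)$ with $|\mathcal U|=m_1+1$. Then

$$T_{\boldsymbol\phi}(\mathbb C^{\mathcal L})=T_{\boldsymbol\phi}(\mathbb C^{\mathcal U})\qquad(\boldsymbol\phi\in\Phi).\tag{15}$$

Let $r$ be the maximum rank of $T_{\mathbf{Cv}}$ on $\mathbb C^{\mathcal U}$, over $\mathbf v\in\mathbb C^{\mathcal U}$. If $r=0$, then (12) always holds. Otherwise, choose a set $\mathcal R$ of $r$ rows that are independent for some $\mathbf v$. They remain independent on an open set $\Omega\subset\mathbb C^{\mathcal U}$ of full measure.

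On $\Omega$, the entries $(\mathbf{Cv})_j$ with $j\in\mathcal R$ are non-zero. The derivative of $\arg(\mathbf{Cv})_j$ in the direction $\mathbf w$ is $T_{\mathbf{Cv}}(-\mathrm i\mathbf w)_j/|(\mathbf{Cv})_j|^2$. So the map sending $\mathbf v$ to the phases of these entries is a submersion $\Omega\to\mathbb T^{\mathcal R}$, and preimages of null sets under it are null.

By Fubini's theorem, almost every point of $\mathbb T^{\mathcal R}$ extends to a point of $\Phi$. Projecting (15) onto the rows $\mathcal R$ therefore shows that $T_{\mathbf{Cv}}$ has rank $r$ already on $\mathbb C^{\mathcal L}$, for almost every $\mathbf v$. Hence (12) holds for almost every $\mathbf v\in\mathbb C^{\mathcal U}$.

Condition (12) is unchanged when $\mathbf v$ is multiplied by a non-zero complex number. It thus holds for $\mathbf v=(\boldsymbol\xi,1)$, for almost every $\boldsymbol\xi\in\mathbb C^{m_1}$. Write $\mathbf B_{\mathcal U}=[\mathbf B_0,\mathbf b]$. Almost every $\mathbf B_0$ is invertible, and then $(-\mathbf B_0^{-1}\mathbf b,1)$ is a kernel vector satisfying (12) for almost every $\mathbf b$. Lemma 5 completes the proof. ∎
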